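# Metric Learning from Limited Preference Comparisons of Sparse Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ideal point model, users share an unknown Mahalanobis distance on $\mathbb R^d$, and each user prefers items near an unknown point of their own. Wang, So and Vinayak showed that $d$ comparisons per user reveal nothing about the metric when the items are generic, while few comparisons suffice when the items cluster in low-dimensional subspaces. We ask what happens when the items are only *sparse*: each has at most $r$ nonzero entries, with generic values and arbitrary positions. For fixed $r\ge4$, we show that if the metric can be identified from such items at all, then $O(d^{1-1/(r-2)}\log^2d)$ unquantized comparisons per user suffice, and this exponent is optimal. For $r\gg\sqrt{\log d}$, the worst-case budget is $(1+o(1))\,d^{1-1/r}$. Sparsity therefore guarantees a budget of $o(d)$ exactly when $r=o(\log d)$. For fixed $r$ and random nonzero entries, we also give a recovery guarantee from noisy binary responses.

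## 1 Introduction

Preferences carry information about how people perceive similarity. In the ideal point model (Coombs, 1950), items lie in $\mathbb R^d$, and a user with ideal point $u$ prefers $x$ to $x'$ when
$$\|x-u\|_M<\|x'-u\|_M.$$
The positive-definite matrix $M$ is common to all users. We would like to learn it from a crowd without asking much of any one person.

Wang, So and Vinayak (2024) found that the cost per user depends on the geometry of the items. For generic items, any $d$ answers can be explained by any metric, after moving the user's ideal point. However, if a low-dimensional subspace contains enough items, a few answers per user determine the metric on it. Sufficiently many such subspaces determine $M$.

Sparse vectors are the standard example of a union of subspaces. They arise in sparse coding (Olshausen and Field, 1997) and in recent item embeddings for recommendation (Meehan and Pauwels, 2026). Yet they can escape both results. They need not be in general position. They also need not cluster, since there are $\binom dr$ supports of size $r$ and each item may have its own. This raises the question:

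> *Does sparsity alone allow the metric to be learned from $o(d)$ comparisons per user, and how sparse must the items be?*

We answer it for generic nonzero entries, with no assumption on the supports beyond the solvability of the problem.

**Contributions.**

1. We construct $r$-sparse items that determine the metric, but for which $d^{1-1/(r-2)}/15$ comparisons per user reveal nothing, for every $r\ge4$ (Section 3).
2. We prove upper bounds for every support pattern (Section 4):
   - For fixed $r$, they match the lower bound up to a factor $O(\log^2d)$.
   - For $r\sim\gamma\log d$, the worst-case budget is $(e^{-1/\gamma}+o(1))\,d$.
   - Both bounds improve, at the optimal rate, when each coordinate is used by more items.
3. We extend the method to binary responses with logistic noise (Section 5).

### 1.1 Related work

Metric learning from triplets, where the reference point is observed, was studied by Mason et al. (2017) and recently by Olson et al. (2026). Xu and Davenport (2020) introduced the version with an unknown ideal point. Canal et al. (2022) showed that $d+1$ unquantized comparisons per user suffice in a large crowd, and obtained better prediction bounds for low-rank metrics. We place no restriction on the metric.

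The closest work is Wang et al. (2024), whose model we adopt. Like them, we cancel the ideal point by combining one user's answers linearly. Their method requires subspace clusters. Theorem 1 gives sparse items with no such cluster of dimension at most $d/200$, and our upper bounds apply to these items.

On the combinatorial side, small sets of vertices spanning many hyperedges were studied by Alon and Feige (2009) and Wagner (2013), and underlie cell sampling (Siegel, 2004). Golovnev, Gur and Shinkar (2021) showed that $nd$ edges of size at most $r$ on $d$ vertices force $O_r((1+dn^{-1/(r-2)})\log d)$ vertices that span more edges than vertices. They also showed that this is nearly tight for random hypergraphs. The exponent $1/(r-2)$, the reduction to a graph by setting aside a few vertices, and the union bound in Theorem 1 come from this line of work. Those results produce *one* short linear dependency. Metric learning needs short dependencies through *every* coordinate (Proposition 3), and finding them is our main task.

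## 2 Preliminaries

**The ideal point model.** A *catalog* is a finite set $\mathcal X\subset\mathbb R^d$ of $N$ items. A user with pseudo-ideal point $v=-2Mu$ answers the pair $(x,x')$ with the unquantized measurement
$$\psi(x,x')=x^\top Mx-x'^\top Mx'+\langle v,x-x'\rangle.$$
A *design* $D$ is a list of pairs, and $D(M,v)$ is its vector of answers. Designs $D_1,\dots,D_K$ *identify the metric* if, for positive-definite $M,M'$ and arbitrary $v_k,v_k'$,
$$D_k(M,v_k)=D_k(M',v_k')\ \text{ for all }k\quad\Longrightarrow\quad M=M'.$$
In particular, ideal points may depend on the designs. The *budget* $m(\mathcal X)$ is the least $m$ such that some designs with at most $m$ pairs each identify the metric.

A catalog *quadratically spans* $\mathbb R^d$ if no nonzero polynomial of degree at most two vanishes on it. This is equivalent to the definition of Wang et al. (2024, Section 4.2). They show that $m(\mathcal X)\le d+1$ for such catalogs, and that the metric cannot be identified otherwise.

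**Sparse catalogs.** An item $x$ *uses* coordinate $i$ if $x_i\ne0$. A catalog is *$r$-sparse* if each item uses at most $r$ coordinates. It is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. For any given supports, almost every choice of entries is generic. The budget is invariant under a change of basis, so sparsity in any basis will do.

Throughout, $3\le r\le d\le n$. Let $\mathcal C(d,r,n)$ be the class of generic, $r$-sparse, quadratically spanning catalogs in which each coordinate is used by more than $n$ items. Define
$$m^*(d,r,n)=\max_{\mathcal X\in\mathcal C(d,r,n)}m(\mathcal X),\qquad m^*(d,r)=m^*(d,r,d).$$
For $n=d$, the usage condition is automatic. Indeed, if at most $d$ items use $i$, then a nonzero affine function $h$ vanishes on them, and $x_ih(x)$ vanishes on $\mathcal X$. So $m^*(d,r)$ is the worst case over all generic $r$-sparse catalogs from which the metric can be identified.

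**Eliminating the ideal point.** An *affine relation* is a vector $\alpha\in\mathbb R^{\mathcal X}$ with $\sum_y\alpha(y)y=0$ and $\sum_y\alpha(y)=0$. For any item $y_0$ and any user,
$$\sum_y\alpha(y)\,\psi(y,y_0)=\sum_y\alpha(y)\,y^\top My. \tag{1}$$
A relation on $m+1$ items thus gives a linear measurement of $M$ from $m$ comparisons.

**Notation.** For a set $L$ of items, $\operatorname{supp}L$ is the set of coordinates they use. We write $\mathbb R^S=\operatorname{span}\{e_i:i\in S\}$. A *circuit* is a minimal linearly dependent set of items. Logarithms are natural unless a base is shown.

## 3 An impossibility result for sparse items

**Theorem 1.** *There is a catalog $\mathcal X\in\mathcal C(d,r,n)$ with at most $6nd$ items that has the following properties.*

1. *Let $D$ be any design with at most $d(200n)^{-1/(r-2)}$ pairs. For all $M,M',v$, there is $v'$ with $D(M,v)=D(M',v')$.*
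2. *If $r\ge4$ and $n=d$, then no subspace $V$ with $1\le\dim V\le d/200$ is quadratically spanned by $\mathcal X\cap V$.*

The proof is in Appendix B. Part 1 applies to each user separately, so below this budget a crowd of any size cannot rule out a single metric. Part 2 says that the catalog is not subspace-clusterable over subspaces of dimension $o(d)$. We show next that its budget is nevertheless close to the bound in part 1.

## 4 Exact recovery with sparse structure

### 4.1 Simulating a user who compares everything

A *local system* consists of sets $P_0,P_1,\dots,P_d\subseteq\mathcal X$ such that $P_0$ is linearly dependent and $e_i\in\operatorname{span}P_i$ for $i\in[d]$. It assigns to each item $x$ the query set
$$Q_x=\{x\}\cup P_0\cup\bigcup_{i:\,x_i\ne0}P_i.$$

In a generic catalog, we can choose vectors $a_i\in\mathbb R^{\mathcal X}$ supported on $P_i$, and $\beta\in\mathbb R^d$, with
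$$\sum_ya_0(y)\,(y,1)=(0,1),\qquad \sum_ya_i(y)\,(y,1)=(e_i,\beta_i)\quad(i\in[d]).$$
The vector $a_0$ exists by Lemma A.1(d). Then
$$\alpha_x=\mathbf 1_x-\sum_{i=1}^dx_ia_i-(1-\langle\beta,x\rangle)\,a_0 \tag{2}$$
is an affine relation supported on $Q_x$. Apart from the indicator $\mathbf 1_x$, it depends affinely on $x$. Hence
$$g(x):=\sum_y\alpha_x(y)\,y^\top My=x^\top Mx+\langle w,x\rangle+w_0, \tag{3}$$
where $w$ and $w_0$ do not depend on $x$. The values $g(x)$ can be collected from different users, yet their differences are the answers of a single fictitious user with pseudo-ideal point $w$.

> **Algorithm 1: Metric learning from sparse items**
>
> **Input:** a local system with $\dim\operatorname{span}Q_x\le s$ for all $x$.
>
> *Stage 1: simulation.* Write each $\alpha_x$ as a sum of affine relations on at most $s+2$ items. Evaluate each relation with a new user by (1), and add the results to obtain $g(x)$.
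>
> *Stage 2: reconstruction.* Interpolate $g$ by a polynomial of degree at most two.
>
> **Output:** the symmetric matrix of its quadratic part.

**Lemma 2.** *For a generic, quadratically spanning catalog, Algorithm 1 returns $M$. Hence $m(\mathcal X)\le s+1$, and $d(d+1)/2$ users suffice at budget $s+1$.*

### 4.2 Learning with short circuits

In a generic catalog, the circuits are the minimal sets with more items than coordinates (Lemma A.1). Let $c(\mathcal X)$ be the least $c$ such that every coordinate is used by a circuit with at most $c$ items. This number depends only on the supports, and it determines the budget up to a factor $O(r)$.

**Proposition 3.** *Every $\mathcal X\in\mathcal C(d,r,d)$ satisfies $\tfrac12c(\mathcal X)\le m(\mathcal X)\le(r+1)\,c(\mathcal X)$.*

This explains the gain over subspace clustering. To learn the metric on an $s$-dimensional subspace, we need about $s^2/2$ items in it. To cancel an ideal point there, we need only $s+2$.

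### 4.3 Learning with arbitrary supports

**Theorem 4.** *For each $r\ge3$, there is a constant $C_r$ such that*
$$m^*(d,r,n)\le C_r\,\bar m,\qquad\text{where}\quad\bar m=\big(1+dn^{-1/(r-2)}\log d\big)\log d.$$

The proof finds a small set $S$ of coordinates such that every $e_i$ is a combination of $O(\log d)$ items modulo $\mathbb R^S$. One further set of items, shared by all query sets, then spans $\mathbb R^S$.

When $r$ grows, the factors lost in this argument are too large to locate the threshold for $o(d)$. A different argument, based on Talagrand's inequality, gives the leading constant.

**Theorem 5.** *Fix $a\ge1$. Let $d\to\infty$ with $d\le n\le d^a$ and $r/\sqrt{\log d}\to\infty$. Then*
$$m^*(d,r,n)=(1+o(1))\,d\,n^{-1/r}.$$

Taking $n=d$ answers our question.

**Corollary 6.** *We have $m^*(d,3)=O(\log^2d)$, and for fixed $r\ge4$,*
$$\tfrac1{15}\,d^{1-\frac1{r-2}}\le m^*(d,r)\le O_r\big(d^{1-\frac1{r-2}}\log^2d\big).$$
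*If $r/\log d\to\gamma\in[0,\infty]$, then $m^*(d,r)/d\to e^{-1/\gamma}$. In particular, $m^*(d,r)=o(d)$ if and only if $r=o(\log d)$.*

In the impossibility result of Wang et al., genericity is the obstacle. Here it cannot be dropped.

**Proposition 7.** *For every $d\ge4$, there is a $4$-sparse, quadratically spanning catalog with $m(\mathcal X)\ge d/4$.*

By Corollary 6, almost every small perturbation of its nonzero entries lowers this budget to $O(\sqrt d\log^2d)$. Proofs for this section are in Appendix C.

## 5 Approximate recovery from noisy binary responses

**Assumption 8 (Probabilistic model).** A user answers a pair with $Y\in\{-1,+1\}$, where $\Pr[Y=+1]=1/(1+e^{-\psi})$ and $|\psi|\le\zeta$. Given the metric and the ideal points, all responses are independent, including those to repeated pairs.

For example, if all entries of the items, of $M$ and of the $v_k$ lie in $[-1,1]$, we may take $\zeta=2r^2+2r$.

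We estimate $\psi$ by truncated inverse binomial sampling (DeGroot, 1959). Ask the same pair $t$ times, let $\tau\le t$ be the length of the initial run of equal answers, and set
$$\hat\psi=Y_1\sum_{j=1}^{\tau}\frac1j. \tag{4}$$

> **Algorithm 2: Metric learning from binary responses on sparse items**
>
> **Input:** the relations $\alpha_x$ from the proof of Theorem 4, an item $x_0\in P_0$, and integers $t,J$.
>
> *Stage 1: simulation.* Assign $J$ users to each item $x$. Each compares every $y\in Q_x\setminus\{x_0\}$ with $x_0$, $t$ times. Let $\hat g(x)$ be the average over these users of $\sum_{y\ne x_0}\alpha_x(y)\hat\psi(y,x_0)$.
>
> *Stage 2: reconstruction.* Fit a polynomial of degree at most two to $\hat g$ by least squares.
>
> **Output:** the symmetric matrix $\hat M$ of its quadratic part.

### 5.1 Recovery guarantee

Let $\sigma$ be the least singular value of the map $(A,w,w_0)\mapsto(x^\top Ax+\langle w,x\rangle+w_0)_{x\in\mathcal X}$, where the symmetric matrix $A$ carries the Frobenius norm. It is positive exactly when $\mathcal X$ quadratically spans $\mathbb R^d$.

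**Theorem 9.** *Fix $r\ge3$ and $\zeta>0$. Take the supports of any catalog in $\mathcal C(d,r,n)$, and draw the nonzero entries independently and uniformly from $[-1,1]$. With probability $1-O_r(1/d)$, the following holds for every $\varepsilon>0$ and a constant $C=C(r,\zeta)$. Algorithm 2 can be run with $N\lceil N^C/(\sigma\varepsilon)^2\rceil$ users and at most*
$$C\,\bar m\,\log\Big(2+\frac N{\sigma\varepsilon}\Big)$$
*binary comparisons per user, so that $\mathbb E\|\hat M-M\|_F^2\le\varepsilon^2$ for every metric and all ideal points satisfying Assumption 8.*

The proof is in Appendix D.

**Remark 10.** When $N$, $1/\sigma$ and $1/\varepsilon$ are polynomial in $d$, binary responses cost one more logarithmic factor per user than Theorem 4. The number of users is then polynomial in $d$, and we have not optimized it.

## 6 Conclusion and future work

Generic sparse items reduce the cost per user of metric learning whatever their supports are, and the worst-case saving disappears once $r\gg\log d$. Our results are theoretical, and the convergence in the proof of Theorem 5 is slow. For fixed $r$, a factor $\log^2d$ remains between the bounds. It would also be useful to treat approximately sparse items and entries drawn from a finite alphabet.

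## Appendix A. Matchings and auxiliary lemmas

For $S\subseteq[d]$ and a set $L$ of items, let $U_S(L)=\operatorname{supp}L\setminus S$. Call $L$ an *$S$-block* if some bijection $L\to U_S(L)$ sends each item to a coordinate it uses. The block *covers* the coordinates in $U_S(L)$. The next lemma rests on the classical link between matchings and generic rank (Edmonds, 1967).

**Lemma A.1.** *The following hold in a generic catalog.*

- *(a) If an $S$-block $L$ covers $i$, then $e_i\in\operatorname{span}L+\mathbb R^{S\cap\operatorname{supp}L}$.*
- *(b) If $L$ is minimal with $|U_S(L)|<|L|$, then for each $x\in L$, the set $L\setminus\{x\}$ is an $S$-block covering $U_S(L)$.*
- *(c) If every item of $L$ uses $i\notin S$, and $|U_S(L)|<|L|$, then $L$ contains an $S$-block covering $i$.*
- *(d) The circuits are the minimal sets $L$ with $|\operatorname{supp}L|<|L|$. Each circuit $L$ spans $\mathbb R^{\operatorname{supp}L}$ and carries a linear relation whose coefficients sum to one.*

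*Proof.* Suppose some items are matched to distinct coordinates that they use. The corresponding minor is a nonzero integer polynomial in the entries, so it is nonzero by genericity. Inverting this submatrix proves (a).

For (b), minimality and Hall's theorem give a matching of $L\setminus\{x\}$ into $U_S(L)$. It is onto, because $|U_S(L)|\le|L|-1$. Part (c) follows by applying (b) to a minimal subset.

For (d), a set with more items than coordinates is dependent. A set with no such subset has a matching by Hall's theorem, so it is independent. This describes the circuits, and (a) and (b) with $S=\emptyset$ give their spans. Finally, write $x=\sum_{y\in L\setminus\{x\}}c_yy$ in a circuit $L$. The sum $\sum_yc_y$ is a linear form in the entries of $x$, with coefficients in the field generated by the entries of the other items. By genericity it differs from $1$. Divide the relation $x-\sum_yc_yy=0$ by $1-\sum_yc_y$. ∎

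We also use three known results.

**Lemma A.2** (Golovnev et al., 2021, Lemma 6). *Let $g\ge1$ be an integer. A multigraph with $\nu\ge2$ vertices and at least $2\nu+g+1$ edges has a set $W$ of at most $8g\log_2\nu$ vertices that spans at least $|W|+g$ edges.*

**Lemma A.3** (Talagrand, 1995). *Let $S\subseteq[d]$ contain each element independently, and let $\mathcal A$ be a nonempty family of subsets of $[d]$. Define $d_T(S,\mathcal A)=\sup_w\min_{S'\in\mathcal A}\sum_{j\in S\triangle S'}w_j$, where $w\ge0$ and $\|w\|_2\le1$. Then for $z\ge0$,*
$$\Pr[S\in\mathcal A]\cdot\Pr[d_T(S,\mathcal A)\ge z]\le e^{-z^2/4}.$$

**Lemma A.4** (Tropp, 2012). *Let $Z$ be a sum of independent positive-semidefinite $d\times d$ matrices of operator norm at most $r$, with $\mathbb EZ\succeq\mu I$. Then $\Pr[\lambda_{\min}(Z)\le\mu/2]\le de^{-\mu/(8r)}$.*

## Appendix B. Proof for Section 3

*Proof of Theorem 1.* Let $\lambda=3\lceil n/d\rceil$, so that $3n\le\lambda d\le6n$. For each ordered pair $(i,j)\in[d]^2$, create $\lambda$ items of *type* $(i,j)$. The support of each consists of $i$, $j$ and $r-2$ independent uniform coordinates. Give the items generic entries. There are at most $6nd$ items, and each coordinate is used by more than $n$ of them.

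**Quadratic spanning.** Assign each monomial $x_ix_j$ with $i<j$ to an item of type $(i,j)$. Assign $x_i^2$ and $x_i$ to two items of type $(i,i)$, and the constant monomial to a third item of type $(1,1)$. Consider the square matrix that evaluates all these monomials at the chosen items. Its diagonal product is nonzero, and the nonzero terms of its determinant are distinct monomials in the entries. So the matrix is nonsingular, and $\mathcal X\in\mathcal C(d,r,n)$.

**Two union bounds.** The number of items supported in a fixed set of $s$ coordinates is binomial with mean $\mu_s=\lambda s^2(s/d)^{r-2}$. It is at least $h$ with probability at most $(e\mu_s/h)^h$.

Put $s_0=d(200n)^{-1/(r-2)}$. For $1\le s\le s_0$, the probability that some $s$ coordinates support $s$ items is at most
$$\Big(\frac{ed}s\Big)^s\Big(\frac{e\mu_s}s\Big)^s\le\big(6e^2n(s/d)^{r-2}\big)^s\le4^{-s}.$$

Now suppose $r\ge4$ and $n=d$, so that $\lambda=3$. Let $h_s=\binom{s+2}2-s$, which is at least $\max(s,s^2/2)$. For $1\le s\le d/200$, the probability that some $s$ coordinates support $h_s$ items is at most
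$$(ed/s)^s\big(6e(s/d)^2\big)^{h_s}\le(6e^2s/d)^s\le4^{-s}.$$
These probabilities sum to at most $2/3$. Fix supports for which none of the events occurs.

**Part 1.** By Hall's theorem, any set of at most $s_0$ items can be matched to distinct coordinates. View $D$ as a graph on items, and choose a root in each component. Let $o(x)$ be the root of the component of $x$. There are at most $s_0$ non-root items, so they have such a matching.

Consider the minor of their differences $x-o(x)$ on the matched coordinates. It is a nonzero polynomial, as we see by setting the entries of the roots to zero. These differences are therefore linearly independent. With $A=M-M'$, we can then choose $w$ such that
$$\langle w,x-o(x)\rangle=x^\top Ax-o(x)^\top A\,o(x)$$
for every item $x$ in $D$. The vector $v'=v+w$ satisfies $D(M,v)=D(M',v')$.

**Part 2.** Suppose $\mathcal X\cap V$ quadratically spans $V$, where $1\le s=\dim V\le d/200$. Then $|\mathcal X\cap V|\ge\binom{s+2}2$. The items lying in no circuit of $\mathcal X\cap V$ are independent, so there are at most $s$ of them. By Lemma A.1(d), the others are supported in $\{i:e_i\in V\}$, which has at most $s$ elements. So some $s$ coordinates support $h_s$ items, a contradiction. ∎

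## Appendix C. Proofs for Section 4

We use one observation repeatedly. If $\mathcal X$ quadratically spans $\mathbb R^d$, then $\mathcal X\setminus\{x_0\}$ linearly spans $\mathbb R^d$ for every item $x_0$. Otherwise a nonzero linear form would vanish on it. The product of this form with a nonzero affine function vanishing at $x_0$ would vanish on $\mathcal X$.

### C.1 Proofs of Lemma 2 and Proposition 3

*Proof of Lemma 2.* The vectors $(y,1)$ with $y\in Q_x$ span a space of dimension at most $s+1$. Choose a basis among them. Expressing each remaining vector in this basis gives an affine relation on at most $s+2$ items, and these relations span all affine relations on $Q_x$. So Stage 1 needs at most $s+1$ comparisons per user.

By (3) and quadratic spanning, Stage 2 returns $M$. This holds for every symmetric $M$, so the functionals (1) supplied by the users span the dual of the space of symmetric matrices. We may keep just $d(d+1)/2$ users whose functionals form a basis. ∎

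*Proof of Proposition 3.* By the observation above, every item lies in a circuit, so $c=c(\mathcal X)$ is finite. Let $P_i$ be a circuit of at most $c$ items that uses $i$, and let $P_0=P_1$. By Lemma A.1(d), this is a local system with $\dim\operatorname{span}Q_x\le(r+1)(c-1)$. Lemma 2 gives the upper bound.

Now let $2m<c$. Some coordinate $i$ is used by no circuit of at most $2m$ items. Let $L$ be the set of items in a design with at most $m$ pairs. The linear relations on $L$ are spanned by those on its circuits, so they vanish on the items that use $i$. The function $y\mapsto y_i^2$ is thus orthogonal to all these relations, and so it agrees on $L$ with a linear function. Hence no such design distinguishes $M$ from $M+e_ie_i^\top$. ∎

### C.2 Proof of Theorem 4

**Lemma C.1.** *Suppose each coordinate is used by at least $n$ items of an $r$-sparse catalog. There is a set $S\subseteq[d]$ of size $O_r(dn^{-1/(r-2)}\log d)$ such that every $i\notin S$ is covered by an $S$-block $L_i$ of $O_r(\log d)$ items. These sets depend only on the supports.*

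*Proof.* Set
$$\ell=48\log d,\qquad b=(n/6)^{1/(r-2)},\qquad p=r\ell/b.$$
If $p\ge1$, take $S=[d]$. Otherwise, let $S=S_{r-1}\cup\dots\cup S_2$, where each $S_h$ contains each coordinate independently with probability $p$. We reveal these sets in decreasing order of $h$.

**Step 1: a dichotomy at each coordinate.** Fix $i$. A coordinate is *live* at stage $h$ if it differs from $i$ and lies in no $S_{h'}$ with $h'>h$. We maintain a set $F_h$ of at least $6b^{h-1}$ items, each using $i$ and at most $h$ live coordinates. For $h=r-1$, take all items that use $i$.

Let $h\ge2$. Call a live coordinate *heavy* if more than $p|F_h|/\ell$ items of $F_h$ use it, and *light* otherwise. The number of heavy coordinates is at most $h\ell/p\le b-\ell/p\le b-2$.

*Case 1: at least half of the items of $F_h$ use no light coordinate.* For each such item, choose a set $H$ of at most $h-2$ heavy coordinates that contains all but at most two of its live coordinates. There are at most $b^{h-2}$ possible sets, so at least $3b$ items share one $H$.

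Represent each of these items by an edge joining its live coordinates outside $H$. Use two dummy vertices to supply any missing endpoints. The resulting multigraph has $\nu\le\min(b,d+2)$ vertices and at least $3b\ge2\nu+r+1$ edges. Lemma A.2 with $g=r$ gives a set $W$ of $O_r(\log d)$ vertices and a set $L$ of $|W|+r$ items with
$$U_S(L)\subseteq W\cup H\cup\{i\}.$$
Thus $|U_S(L)|<|L|$. If $i\notin S$, then Lemma A.1(c), whose proof uses only the supports, gives a block of $O_r(\log d)$ items covering $i$. We stop the process for $i$.

*Case 2: more than half of the items of $F_h$ use a light coordinate.* Assign one light coordinate to each such item. Let $F_{h-1}$ consist of the items whose assigned coordinate falls in $S_h$. Its size is a sum of independent variables in $[0,p|F_h|/\ell]$, with mean at least $p|F_h|/2$. By the Chernoff bound,
$$|F_{h-1}|\ge p|F_h|/4\ge|F_h|/b\ge6b^{h-2},$$
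except with probability $e^{-\ell/16}=d^{-3}$.

The total failure probability over all $i$ and $h$ is at most $(r-2)d^{-2}<1/2$. By Markov's inequality, $|S|\le2rpd$ with probability at least $1/2$. Fix an outcome with this size bound and no failure.

**Step 2: a graph on the remaining coordinates.** Call $i\notin S$ *settled* if its process stopped in Case 1, or if some item $x$ has $U_S(\{x\})=\{i\}$. Every settled coordinate is covered by a block of $O_r(\log d)$ items.

Let $G$ be the multigraph on $[d]\setminus S$ whose edges are the items using exactly two coordinates outside $S$. The process of an unsettled vertex reaches $F_1$, so that vertex has degree at least $6$.

Fix $i\notin S$, and let $\rho=\lceil\log_2d\rceil$. Suppose no settled vertex lies within distance $\rho$ of $i$. Then breadth-first search from $i$ meets a non-tree edge at a vertex of depth at most $\rho$, since otherwise it would reach $5^\rho>d$ vertices. This edge closes a cycle of length at most $2\rho+2$, possibly a pair of parallel edges. The edges of a cycle form a block.

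In either case, a block of $O_r(\log d)$ items covers some vertex within distance $\rho$ of $i$. Take a shortest path from its covered set to $i$. Add the edges of this path, and match each to its endpoint nearer to $i$. The result is the required block $L_i$. ∎

*Proof of Theorem 4.* Let $\mathcal X\in\mathcal C(d,r,n)$. Fix an item $x_0$, and apply Lemma C.1 to $\mathcal X'=\mathcal X\setminus\{x_0\}$. For $i\notin S$, Lemma A.1(a) gives $z_i\in\operatorname{span}L_i$ with $e_i-z_i\in\mathbb R^S$. For $i\in S$, put $z_i=0$ and $L_i=\emptyset$. The map
$$Rx=x-\sum_jx_jz_j$$
is a linear projection onto $\mathbb R^S$.

Since $\mathcal X'$ spans $\mathbb R^d$, there is a set $B\subseteq\mathcal X'$ of $|S|$ items whose images under $R$ form a basis of $\mathbb R^S$. For use in Appendix D, choose $B$ to maximize the absolute determinant of this basis. Expanding $Re_i$ in the basis gives
$$e_i=z_i+\sum_{y\in B}c_{iy}\Big(y-\sum_jy_jz_j\Big). \tag{5}$$

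Let $T=B\cup\bigcup_{j\in\operatorname{supp}B}L_j$, which has $O_r(|S|\log d)$ items. By (5), $e_i$ lies in the span of $P_i=T\cup L_i\subseteq\mathcal X'$. Consequently, the set
$$P_0=\{x_0\}\cup\bigcup_{i:\,(x_0)_i\ne0}P_i \tag{6}$$
is linearly dependent, and we have a local system. Each $Q_x$ lies in the union of $\{x,x_0\}$, $T$ and at most $2r$ blocks. Hence $|Q_x|=O_r(\bar m)$, and Lemma 2 applies. ∎

### C.3 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Since $r\to\infty$ and $\log n=o(r^2)$, we have $(200n)^{-1/(r-2)}=(1-o(1))n^{-1/r}$. So Theorem 1 gives the lower bound.

If $r>\log^2d$, then $n^{-1/r}\ge e^{-a/\log d}$, and the upper bound follows from $m(\mathcal X)\le d+1$. Assume from now on that $r\le\log^2d$. Fix $\mathcal X\in\mathcal C(d,r,n)$ and an item $x_0$, and work in $\mathcal X'=\mathcal X\setminus\{x_0\}$.

Any $j$ coordinates are together used by at least $jn/r$ items. By Hall's theorem, there are pairwise disjoint sets $O_1,\dots,O_d$ of $n_0=\lfloor n/r\rfloor$ items each, such that every item of $O_i$ uses $i$. Set
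$$t=r^{10},\qquad p=(2t/n_0)^{1/r}=(1+o(1))\,n^{-1/r}.$$
For large $d$, we have $p<1$ and $pd=d^{1-o(1)}$.

**Step 1: a random set nearly contains many items at every coordinate.** Let $S$ contain each coordinate independently with probability $p$. Let $\mathcal A_i$ be the family of sets $S'$ such that every $t$ items of $O_i$ together use more than $r^7$ coordinates outside $S'$.

Let $Z$ count the items of $O_i$ supported in $S$. Then
$$2t=n_0p^r\le\mathbb EZ\le t+n_0\Pr[Z\ge t],$$
so $\Pr[Z\ge t]\ge1/n$.

When $Z\ge t$, take $t$ of these items, and let $H\subseteq S$ be the union of their supports. We have $|H|\le tr$, and every $S'\in\mathcal A_i$ omits more than $r^7$ elements of $H$. Putting weight $1/\sqrt{tr}$ on each element of $H$ shows that $d_T(S,\mathcal A_i)\ge r^{3/2}$. By Lemma A.3,
$$\Pr[S\in\mathcal A_i]\le ne^{-r^3/4}=o(1/d).$$

We may therefore fix a set $S$ of size $(1+o(1))pd$ that lies in no $\mathcal A_i$. For each $i$, there is then a set $T_i\subseteq O_i$ with
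$$|T_i|=t,\qquad|U_S(T_i)|\le r^7.$$

**Step 2: one common set serves most coordinates.** Let $I\subseteq[d]$ be maximal such that $T=\bigcup_{i\in I}T_i$ is linearly independent. Put $W=S\cup\operatorname{supp}T$. The $T_i$ are disjoint, so
$$t|I|=|T|\le|W|\le|S|+r^7|I|.$$
It follows that $|I|\le2|S|/t$ and $|W|\le(1+2r^{-3})|S|$.

For $i\notin I$, the set $P_i=T\cup T_i$ contains a circuit. As $T$ is independent, the circuit includes an item of $T_i$, and so it uses $i$. Lemma A.1(d) gives $e_i\in\operatorname{span}P_i$. This set $P_i$ uses at most $r^7$ coordinates outside $W$.

**Step 3: the remaining coordinates.** For $i\in I$, choose a set $E_i$ of $|I|+1$ items that use $i$. This is possible because $|I|+1\le d\le n$. Apply Lemma A.1(c) and (a) with $[d]\setminus I$ in place of $S$. We obtain
$$e_i\in\operatorname{span}E_i+\mathbb R^{\operatorname{supp}E_i\setminus I}.$$
Hence $e_i$ lies in the span of
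$$P_i=E_i\cup\bigcup_{j\in\operatorname{supp}E_i\setminus I}P_j.$$
This set uses at most $r(|I|+1)(r^7+1)$ coordinates outside $W$.

Define $P_0$ by (6). The span of each $Q_x$ is generated by at most $2r$ of the sets $P_1,\dots,P_d$. Counting the coordinates they use,
$$\dim\operatorname{span}Q_x\le|W|+4r^9(|I|+1)\le\Big(1+\frac2{r^3}+\frac8r\Big)|S|+4r^9.$$
The right side is $(1+o(1))\,dn^{-1/r}$, and Lemma 2 completes the proof. ∎

*Proof of Corollary 6.* The bounds for fixed $r$ are Theorems 1 and 4 with $n=d$, using $\sqrt{200}<15$. For $\gamma>0$, the limit follows from Theorem 5. For $\gamma=0$, note that $m^*(d,r)$ is nondecreasing in $r$, and apply Theorem 5 with sparsity $\max(r,\lceil\log^{2/3}d\rceil)$. The final claim follows by passing to subsequences. ∎

### C.4 Proof of Proposition 7

Let $y_1=e_1$ and $y_j=e_j-e_{j-1}$ for $j\ge2$. Write $\xi_1,\dots,\xi_d$ for the coordinate functions of this basis. Let
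$$\mathcal X_0=\big(\{0\}\cup\{y_j:j\in[d]\}\cup\{y_i+y_j:i\le j\}\big)\setminus\{y_1+y_2\}.$$
The catalog $\mathcal X=\mathcal X_0\cup\{e_d\}$ is $4$-sparse.

A polynomial of degree at most two that vanishes at $0$ and at every $y_j$ and $2y_j$ has only mixed terms $\xi_i\xi_j$. Vanishing at $y_i+y_j$ removes the term $\xi_i\xi_j$. So the polynomials of degree at most two that vanish on $\mathcal X_0$ are the multiples of $\xi_1\xi_2$. This polynomial equals $1$ at $e_d=\sum_jy_j$, so $\mathcal X$ quadratically spans $\mathbb R^d$.

Consider a design with $m<d/4$ pairs. Its items in $\mathcal X_0$ involve at most $4m$ of the basis vectors, so some $\xi_j$ vanishes on all of them. Since $\xi_j(e_d)=1$, we have $\xi_1\xi_2=\xi_j$ on every item of the design. Adding a small multiple of $\xi_1\xi_2$ to $x^\top Mx$ can thus be offset by changing each user's pseudo-ideal point. ∎

## Appendix D. Proof for Section 5

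*Proof of Theorem 9.* The catalog is generic almost surely. For generic catalogs, quadratic spanning depends only on the supports, so $\mathcal X\in\mathcal C(d,r,n)$ almost surely. Use the construction of Appendix C.2, with $x_0$, $S$ and the blocks chosen before the entries are drawn. Let $a_i$ be the coefficient vector given by (5).

We first show that $\kappa=\max_x\|\alpha_x\|_1$ is at most $N^{O_r(1)}$ with probability $1-O_r(1/d)$.

**The blocks.** Let $G$ be the square matrix of a block $L_i$ on its covered coordinates, with the matching on the diagonal. Its order is $k=O_r(\log d)$. Its leading principal minors satisfy
$$\det G_j=(G_{jj}-\eta_j)\det G_{j-1},$$
where $\eta_j$ and $\det G_{j-1}$ do not involve the entry $G_{jj}$. For every real $\eta$, we have $\mathbb E|G_{jj}-\eta|^{-1/2}\le2$. By induction, $\mathbb E|\det G|^{-1/2}\le2^k$.

Markov's inequality gives $|\det G|\ge4^{-k}d^{-4}$ except with probability $d^{-2}$. By Hadamard's inequality, the cofactors of $G$ are at most $r^{k/2}$ in absolute value. So with probability at least $1-1/d$, every $z_i$ is a combination of $L_i$ with coefficients of size $d^{O_r(1)}$.

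**The basis.** We have $\mathbb E\sum_{y\in\mathcal X'}yy^\top\succeq(n/3)I$ and $\|y\|^2\le r$. By Lemma A.4, $\sum_{y\in\mathcal X'}yy^\top\succeq(n/6)I$ except with probability $de^{-n/(24r)}=O_r(1/d)$. On this event, each $e_i$ is a combination of $\mathcal X'$ with coefficients of $\ell_1$-norm at most $2\sqrt N$.

By Cramer's rule and the maximality of the determinant, each $Ry$ with $y\in\mathcal X'$ has coefficients in $[-1,1]$ in the basis $RB$. This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Therefore $|c_{iy}|\le2\sqrt N$ in (5). Since $N\ge d$, we get $\|a_i\|_1\le N^{O_r(1)}$, and hence $|\beta_i|\le N^{O_r(1)}$, for all $i\in[d]$.

**The constant term.** We may take
$$a_0=\frac{\mathbf 1_{x_0}-\sum_i(x_0)_i\,a_i}{1-\langle\beta,x_0\rangle}.$$
Condition on $\mathcal X'$, which determines $\beta$. If $|\beta_i|\le1/(2r)$ for every $i$ used by $x_0$, then the denominator is at least $1/2$. Otherwise, fix such an $i$ with $|\beta_i|>1/(2r)$, and condition on the other entries of $x_0$. The denominator then has absolute value below $1/d$ with probability at most $2r/d$. By (2), the bound on $\kappa$ follows.

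**The estimation error.** Let $\theta=1/(1+e^{-\zeta})<1$. For a given user and pair, let $\pi=\Pr[Y=+1]$, so that $\max(\pi,1-\pi)\le\theta$. The estimator (4) satisfies
$$\mathbb E\hat\psi=\sum_{j=1}^t\frac{\pi^j-(1-\pi)^j}j,\qquad\text{while}\qquad\psi=\log\frac\pi{1-\pi}=\sum_{j=1}^\infty\frac{\pi^j-(1-\pi)^j}j.$$
Its bias is thus at most $\theta^t/(1-\theta)$. Also $|\hat\psi|\le\tau$ and $\Pr[\tau\ge j]\le2\theta^j$, so its variance is $O_\zeta(1)$.

By (1), every user assigned to $x$ estimates the same number $g(x)$, whatever their ideal point. By independence,
$$\mathbb E\big(\hat g(x)-g(x)\big)^2\le O_\zeta(\kappa^2)\,\big(\theta^{2t}+1/J\big).$$
By (3) and the definition of $\sigma$,
$$\mathbb E\|\hat M-M\|_F^2\le\frac{\mathbb E\|\hat g-g\|_2^2}{\sigma^2}\le O_\zeta\Big(\frac{N\kappa^2}{\sigma^2}\Big)\big(\theta^{2t}+1/J\big).$$
For $C$ large enough, this is at most $\varepsilon^2$ when $J=\lceil N^C/(\sigma\varepsilon)^2\rceil$ and $t$ is a suitable constant multiple of $\log(2+N/(\sigma\varepsilon))$. The algorithm uses $NJ$ users, and each answers at most $t\max_x|Q_x|=O_r(t\bar m)$ comparisons. ∎
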